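# Exact Limits of Incomplete Aggregation in Distributed Gradient Projection for Box-Constrained Minimization

Claude

*Autonomous unpublished manuscript*

*Abstract*—**The convergence theorem of Tsai, Huang, Antonio, and Tsai for gradient projection with iterative aggregation assumes completeness: each variable is left unaggregated at some step. We determine how far this hypothesis can be weakened when the starting point is positive. The costs are strongly convex and nondegenerate, the aggregates stay positive on a level set, and the guarantee must hold for every ordering and scaling of the aggregation steps. A sign condition on the hyperplanes spanned by the groups of variables is necessary and sufficient for convergence, in a partially asynchronous model, with a stepsize that may depend on the starting point. A strict form of the condition is necessary and sufficient for one stepsize to serve all positive starting points in the level set. Every hierarchy of full rank satisfies the first condition, but a hierarchy on four variables can violate the second. A seven-variable example with two partitions has full rank and still converges to a nonoptimal point, from an open set of starting points, for all small stepsizes.**

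## I. Introduction

Iterative aggregation–disaggregation (IAD) replaces a group of variables by their sum, updates the sum, and divides the result among the members in their old proportions. Tsai, Huang, Antonio, and Tsai [1] combined this procedure with gradient projection (GP) for problems with nonnegativity constraints. They proved that the limit points of the resulting IAD–GP algorithm are critical in a partially asynchronous model. Their hypothesis on the aggregation is *completeness*: each of the $N$ variables must form a group by itself at some step. They explain that this gives the algorithm $N$ degrees of freedom, and remark that such freedom is generally needed.

A family of groups can have $N$ degrees of freedom without isolating any variable. The question is then which of these families can replace the complete ones. For strongly convex problems satisfying two regularity assumptions, we obtain the exact answers in Table I. Condition (C1) counts degrees of freedom. Conditions (C2) and (C3) are finite combinatorial conditions on the groups. The three rows describe different classes of families, and (C1) alone suffices for none of them.

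**TABLE I. Families that guarantee convergence to the optimum in every implementation**

| Starting points in a level set | Stepsize bound | Necessary and sufficient condition |
|---|---|---|
| all | common to all | completeness |
| positive | common to all | (C1), (C2), (C3) |
| positive | may depend on the point | (C1), (C2) |

The first row is an elementary complement to [1]. The other two are the contribution of this paper. The gap between them is caused by updating the groups in turn, which perturbs the dynamics by an amount proportional to the stepsize. For some families, including hierarchies, a perturbation of this size turns a nonoptimal point into a trap.

We know of no earlier characterization for IAD–GP, but related behavior is known for other multiplicative methods. Chen, Li, and So [3] show that Bregman methods can stall for any prescribed finite time near nonoptimal boundary points. Mei *et al.* [4] and Lin *et al.* [5] study log-linear policy gradient, which can fail permanently. They give sufficient conditions involving both the features and the ordering of the rewards. Their objective is linear on a simplex, and all parameters move simultaneously. Our conditions involve only the groups, are also necessary, and apply to projected, cyclic, and delayed updates.

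Several tools are borrowed. The descent estimate follows [1] and [2]. The complementarity problem for decay exponents, and the induction over logarithmic time scales, have counterparts in the analysis of exponential losses by Soudry *et al.* [6], where all terms have one sign. Our trapping argument uses Volterra's Lyapunov function as in [7]. Row sums of inverse Gram matrices also occur in the positive cone condition of [8].

Section II describes the problem and the model, and Section III states the conditions. The main theorems are in Section IV. Section V treats hierarchies and gives examples, and Section VI concludes. The longer proofs are in the Appendix.

## II. The Problem and the Distributed Computation Model

### A. The Box-Constrained Problem

Consider

$$\min J(x)\quad\text{s.t. }x\ge 0, \tag{BP}$$

where $J:\mathbb R^N\to\mathbb R$ is strongly convex with Lipschitz gradient $g$. Let $x^*$ be the solution. We write $\circ$ for the componentwise product, $1_G$ for the indicator vector of a set $G$, and $b(G)=\sum_{k\in G}b_k$. Logarithms and exponentials act componentwise. Put

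$$f(x)=x\circ g(x).$$

A point $x\ge0$ with $f(x)=0$ is a *rest point*. It minimizes $J$ on the coordinate subspace of its support, so there are finitely many rest points. A rest point other than $x^*$ is *spurious*. At a spurious rest point, $x_j=0$ and $g_j(x)<0$ for some $j$.

Let $\mathcal G$ be a nonempty family of nonempty sets of variables, called *groups*. Variable $k$ is *exposed* if $\{k\}\in\mathcal G$, and *hidden* otherwise. Completeness means that no variable is hidden. Let $z_G(x)=1_G^Tx$.

An *admissible problem* is a cost $J$, together with a level set $\Omega=\{x\ge0:J(x)\le J_0\}$, satisfying the following assumptions.

*(A1)* $z_G>0$ on $\Omega$ for every group with at least two members.

*(A2)* At each spurious rest point $x\in\Omega$, $x_k=0$ implies $g_k(x)\ne0$.

Assumption (A1) guarantees the positivity that [1] assumes in defining disaggregation. Individual variables may still vanish. Assumption (A2) holds for $J(x)+a^Tx$ for almost every $a$, because the minimizer on a subspace with $x_k=0$ does not depend on $a_k$.

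### B. The Algorithm and the Model

Let $p_G=(1_G\circ x)/z_G$, with $p_{\{k\}}=e_k$ even when $x_k=0$, and let $d_G=p_G^Tg$. An update of $G$ replaces the variables in $G$ by the corresponding components of

$$[z_G-\alpha\sigma_Gd_G]^+\,p_G. \tag{1}$$

Here $\alpha$ is the stepsize and $\sigma_G>0$ is a fixed scaling factor. If $z_G>0$ and the projection is inactive, each variable in $G$ is multiplied by

$$1-\alpha\sigma_Gz_G^{-2}\,1_G^Tf. \tag{2}$$

An *implementation* of $\mathcal G$ consists of the factors $\sigma_G$, an integer $B\ge1$, and the following data.

1) The variables are divided among processors so that each group belongs to one processor.

2) Each processor has a cyclic list of $m$ *policies*. A policy is a collection of disjoint groups of that processor. Each $G\in\mathcal G$ occurs in $n_G\ge1$ policies.

In a *run*, every processor updates at least once in any $B$ consecutive times. It applies (1) to all groups of its next policy and leaves its other variables unchanged. Let $y(t)$ be the true state, with $y(t)=y(0)$ for $t<0$. Processor $i$ evaluates (1) at an estimate $x^i(t)$. Its own components are current, and each other component is $y_k(\tau)$ for some $\tau\in[t-2B,t]$.

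An implementation is *serial* if there is one processor and $B=1$. The algorithm analyzed in [1] is the case in which $\sigma_G=1$ and each policy partitions the processor's variables.

## III. Conditions on the Aggregation

### A. Three Conditions

A *normal* of $\mathcal G$ is a vector $b\ne0$ such that $\{1_G:G\in\mathcal G,\ b(G)=0\}$ has rank $N-1$. Up to scalar multiples, there are finitely many normals. A set of variables is *thin* if it contains no group with at least two members. By (A1), the zero set of every point of $\Omega$ is thin.

*(C1)* The vectors $1_G$, $G\in\mathcal G$, span $\mathbb R^N$.

*(C2)* For every thin set $T$ of hidden variables, every $j\in T$, and every normal $b$,

$$b_j\,b(T)\ge0.$$

*(C3)* For every thin set, with hidden part $T$ and exposed part $Z$, and every $j\in T$, some normal $b$ satisfies $b_Z=0$ and $b_j\,b(T)>0$.

Condition (C2) says that the restriction of a normal to any such $T$ either has one sign or is a multiple of some $e_k-e_l$. Indeed, two-element subsets force entries of opposite sign to have equal magnitude. Three-element subsets then exclude a third nonzero entry. The converse is immediate. A complete family satisfies all three conditions.

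### B. The Reduced Matrix

Let $\bar x\ge0$ have a thin zero set, with hidden part $T$ and exposed part $Z$. Let $S$ be its support and $R=S\cup T$. Every group except the singletons in $Z$ meets $S$. Summing over these groups, and restricting their indicators to $R$, define

$$w_G=\frac{\sigma_G}{z_G(\bar x)^2},\qquad M=\sum_Gn_Gw_G1_G1_G^T,\qquad L=(M^{-1})_{TT}. \tag{3}$$

Under (C1), $M$ and $L$ are positive definite. Both are block diagonal with respect to the processors.

*Lemma 1:* Assume (C1). Choose one normal $b$ in each direction for which $b_Z=0$. There are coefficients $c_b>0$ such that, for $j\in T'\subseteq T$,

$$\sum_{k\in T'}L_{jk}=\sum_bc_b\,b_j\,b(T'). \tag{4}$$

*Proof:* For $u\in\mathbb R^R$, the Cauchy–Binet formula gives

$$\det(M)\,u^TM^{-1}u=\det(M+uu^T)-\det M=\sum_I\Big(\prod_{G\in I}n_Gw_G\Big)\det[(1_G)_{G\in I},u]^2,$$

where $I$ ranges over sets of $|R|-1$ groups. Each determinant that is not identically zero is a linear form $b_R^Tu$. Extending $b_R$ by zero gives a normal, since the singletons in $Z$ supply the remaining independent groups. Conversely, if $b$ is a normal with $b_Z=0$, the restricted groups orthogonal to it span $b_R^\perp$, so its direction occurs. Hence $M^{-1}=\sum_bc_bb_Rb_R^T$ with all $c_b>0$. Q.E.D.

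## IV. Convergence and Failure of the Distributed IAD–GP Algorithm

### A. Preliminaries

Let $\Delta(t)=y(t+1)-y(t)$. The letters $c$ and $C$ denote positive constants that may change from line to line. In statements about runs they may depend on the problem and the implementation, but not on $\alpha$ or the run.

*Lemma 2:* Fix an admissible problem and an implementation. For all sufficiently small $\alpha$, uniformly over $y(0)\in\Omega$, the following hold.

a) Every run stays in $\Omega$, $\|\Delta(t)\|\le C\alpha$, and the projection acts only on singletons. For $s\le t$,

$$J(y(t))+\frac c\alpha\sum_{n=s}^{t-1}\|\Delta(n)\|^2\le J(y(s))+C\sum_{n=s-2B}^{s-1}\|\Delta(n)\|^2. \tag{5}$$

b) Under (C1), every run converges to a rest point at which $g_k\ge0$ for all exposed $k$.

c) Near a spurious rest point $\bar x\in\Omega$, $c\|x-\bar x\|\le\|f(x)\|\le C\|x-\bar x\|$.

*Proof:* a) Suppose the run is in the compact set $\Omega$ through time $n$. The estimates are then bounded, so each group total changes by $O(\alpha)$. By (A1), nonsingleton totals remain positive. A change $\delta$ in $z_G$ satisfies $d_G\delta\le-\delta^2/(\alpha\sigma_G)$, and $\|p_G\|\le1$. Since $g$ is Lipschitz,

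$$J(y(n+1))-J(y(n))\le-\frac c\alpha\|\Delta(n)\|^2+C\sum_{r=n-2B}^{n}\|\Delta(r)\|^2.$$

Summation gives (5) for small $\alpha$. The case $s=0$ gives $y(n+1)\in\Omega$, completing the induction.

b) By (5), $\Delta(t)\to0$. Each group is updated in every $mB$ consecutive times. At a limit point, therefore, $d_G=0$ for nonsingleton groups, and $\min(x_k,\alpha\sigma_{\{k\}}g_k)=0$ for exposed $k$. Thus $1_G^Tf=0$ for all $G$, and (C1) gives $f=0$. Since rest points are finite in number and $\Delta(t)\to0$, there is only one limit point.

c) The upper bound is Lipschitz continuity. Let $S$ and $A$ be the support and zero set of $\bar x$. Near $\bar x$ we have $\|g_S(x)\|+\|x_A\|\le C\|f(x)\|$ by (A2). Strong convexity gives

$$c\|x-\bar x\|^2\le(g(x)-g(\bar x))^T(x-\bar x)\le C\|f(x)\|\,\|x-\bar x\|.$$

Q.E.D.

### B. The Main Results

*Theorem 3:*

a) Assume (C1) and (C2). For every implementation, admissible problem, and positive $y(0)\in\Omega$, there is $\bar\alpha>0$ such that every run from $y(0)$ with $0<\alpha\le\bar\alpha$ converges to $x^*$.

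b) Suppose (C1) or (C2) fails. Then there are a serial implementation, an admissible problem with $J(x)=\frac12\|x-a\|^2$, and a nonempty open set of positive starting points in $\Omega$ from which no run with sufficiently small $\alpha$ converges to $x^*$.

*Theorem 4:* Assume (C1) and (C2).

a) If (C3) holds, $\bar\alpha$ in Theorem 3a) can be chosen independently of the positive point $y(0)\in\Omega$.

b) If (C3) fails, there are a serial implementation and an admissible quadratic problem with the following property. For every sufficiently small $\alpha>0$, the runs from some nonempty open set of positive starting points in $\Omega$ converge to a spurious rest point.

The proofs are in the Appendix. The negative parts use the following problems.

### C. Test Problems

Assume (C1). Take a thin set $T\cup Z$ with complement $S$, an index $j\in T$, and a point $\bar x$ that vanishes outside $S$ and has $\bar x_k\ge2$ on $S$. For a symmetric matrix $H\succeq I$, let

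$$J(x)=\tfrac12(x_S-\bar x_S)^TH(x_S-\bar x_S)+\tfrac12\sum_{k\notin S}(x_k+q_k)^2, \tag{6}$$

where $q_j=-1$ and all other $q_k=1$. Let $J_0=J(\bar x)+1$. On $\Omega$ we have $\|x_S-\bar x_S\|^2\le3$, so $x_S>0$ and the problem is admissible. Its solution is $\bar x+e_j$, and $\bar x$ is a spurious rest point.

A run started at $\bar x$ never moves. Taking $T=\{j\}$ and $Z=\emptyset$ shows that completeness is necessary if boundary starting points are allowed. This observation does not use (C1). Completeness is sufficient by Lemma 2b), which proves the first row of Table I.

For a serial implementation, let $M_r$ be the contribution of policy $r$ to $M$. Let $K$ be the matrix on $R$ equal to $\operatorname{diag}(\bar x_S)H\operatorname{diag}(\bar x_S)$ on $S\times S$ and zero elsewhere. Define

$$M^\alpha=\sum_rM_r(I-\alpha KM_{r-1})\cdots(I-\alpha KM_1)=M-\alpha\sum_{r>s}M_rKM_s+O(\alpha^2), \tag{7}$$

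and $L^\alpha=((M^\alpha)^{-1})_{TT}$. For small $\alpha\ge0$, the symmetric part of $L^\alpha$ is positive definite. A linear complementarity problem with such a matrix has exactly one solution [9, Ch. 3]. Hence there is a unique $\gamma=\gamma(\alpha)$ with

$$\gamma\ge\mathbf 1,\qquad L^\alpha\gamma\ge0,\qquad(\gamma-\mathbf 1)^TL^\alpha\gamma=0. \tag{8}$$

This vector does not depend on the choice of $j\in T$.

*Lemma 5:* For problem (6) and sufficiently small $\alpha>0$, the following hold.

a) If $\gamma_j(\alpha)>1$, the runs from a nonempty open set of positive points in $\Omega$ converge to $\bar x$.

b) If $Z=\emptyset$ and $\gamma_j(0)>1$, one such set serves for all sufficiently small $\alpha$.

Informally, $x_k$ decays like $t^{-\gamma_k}$. If $\gamma_j>1$, the variable that should grow is driven to zero faster than the variables that should vanish.

## V. Hierarchical and Other Aggregation Methods

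### A. Hierarchies

A family is a *hierarchy* if any two members are nested or disjoint. Hierarchies are proposed in [1] because they fit the structure of large networks. The next result shows that they also have a convergence property, which in one natural setting characterizes them.

*Corollary 6:*

a) Every hierarchy satisfying (C1) satisfies (C2).

b) Let $\mathcal W$ be a family of nonempty subsets of a set $\mathcal H$ of variables. Add a distinct variable $v_W$ for each $W\in\mathcal W$, and let $\mathcal G$ consist of the sets $W\cup\{v_W\}$ and $\{v_W\}$. The conclusion of Theorem 3a) holds for $\mathcal G$ if and only if $\mathcal W$ is a hierarchy whose indicators span $\mathbb R^{\mathcal H}$.

*Proof:* a) In any subfamily, remove from each set the smaller members it contains. This gives disjoint sets with the same span. If the rank is $N-1$, the nonempty ones are all singletons, or one is a pair and the rest are singletons. Every normal is therefore a multiple of $e_k$ or $e_k-e_l$.

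b) Condition (C1) is equivalent to the spanning condition, which we now assume. Every subset of $\mathcal H$ is thin.

Let $b$ be a normal of $\mathcal G$ with $b_{\mathcal H}\ne0$. For each $W$, at least one of the two groups containing $v_W$ is orthogonal to $b$, since otherwise $b$ would be a multiple of $e_{v_W}$. Eliminating the coordinates $v_W$ shows that $b_{\mathcal H}$ is a normal of $\mathcal W$. Thus a hierarchy $\mathcal W$ gives (C2).

Conversely, assume (C2). A normal of $\mathcal W$, extended by zero, is a normal of $\mathcal G$. It therefore has one sign or is a multiple of $e_k-e_l$. If it has one sign, the sets orthogonal to it avoid its support, so that support is one point. Hence every hyperplane spanned by members of $\mathcal W$ is closed under componentwise products.

For distinct $W,W'$, extend $1_W,1_{W'}$ to a basis from $\mathcal W$. Their span is an intersection of such hyperplanes, so it contains $1_{W\cap W'}$. This is impossible if $W\cap W'$, $W\setminus W'$, and $W'\setminus W$ are all nonempty. Theorem 3 completes the proof. Q.E.D.

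### B. Examples

All three examples are serial and have $\sigma_G=1$. The first two use partitions, as in [1].

*i) No Exposed Variable:* For $N=4$, use the three partitions into pairs. These groups satisfy (C1), and thin sets have at most one element. Thus (C2) holds, and (C3) follows from (4) because $L_{jj}>0$. Theorem 4a) applies although no variable is ever updated alone.

*ii) Full Rank Without Convergence:* For $N=7$, alternate the partitions

$$\{1,3,4\},\{2,5\},\{6\},\{7\}\qquad\text{and}\qquad\{2,3,6\},\{1,7\},\{4\},\{5\}.$$

These groups span $\mathbb R^7$. Let $J(x)=\frac12\|x-(-1,-1,1,2,4,2,4)\|^2$. This is (6) with $T=\{1,2,3\}$ and $j=3$. Taking the Schur complement of $M_{SS}$ gives

$$L^{-1}=\frac1{32}\begin{bmatrix}5&0&4\\0&5&4\\4&4&8\end{bmatrix}.$$

Then $\gamma(0)=(1,1,8/5)$, with $L\gamma(0)=(32/5,32/5,0)$. By Lemma 5b), there is an open set of positive points from which, for all small stepsizes, the runs converge to $(0,0,0,2,4,2,4)$. The optimum has $x_3=1$.

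*iii) A Hierarchy With No Common Stepsize Bound:* For $N=4$, update one group at a time in the order

$$\{1,2,3,4\},\quad\{1,2\},\quad\{1\},\quad\{1,2,3\}.$$

Let $J(x)=\frac12\|x-(2,-1,1,-1)\|^2$, which is (6) with $T=\{2,3,4\}$ and $j=3$. By Corollary 6a) and Theorem 3a), each positive point of $\Omega$ leads to the optimum $(2,0,1,0)$ once $\alpha$ is small enough for that point.

On the other hand, $e_3=1_{\{1,2,3\}}-1_{\{1,2\}}$ and $1_T=1_{\{1,2,3,4\}}-1_{\{1\}}$. Formula (17) in the Appendix then gives $(L^\alpha\mathbf 1)_3=-4\alpha+O(\alpha^2)$. By the proof of Theorem 4b), for every small $\alpha$ the runs from some open set of positive points converge to $(2,0,0,0)$.

## VI. Conclusions

For admissible problems and positive starting points, completeness can be replaced by (C1)–(C3). It can be replaced by (C1)–(C2) if the stepsize may depend on the starting point. No weaker condition on the family of groups gives either guarantee for all implementations.

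The general necessity proofs use the freedom to scale groups and to leave variables untouched by a policy, so a particular implementation may converge when the conditions fail. The sufficiency proofs assume more about the cost than [1], which allows nonconvexity. We have not treated degenerate rest points, empty aggregates, or the simplex constraints of optimal routing.

## Appendix

We first prove a lemma on differential equations, then the positive parts of Theorems 3 and 4, and finally Lemma 5 and the negative parts.

*Lemma 7:* Let $L$ be symmetric positive definite on an index set $T$, with $\sum_{k\in T'}L_{jk}\ge0$ whenever $j\in T'\subseteq T$. Let $U(t)$, $q(t)$, and $E(t)$ be continuous and satisfy

$$LU(t)=\int_{t_0}^tq(\tau)\circ e^{-U(\tau)}d\tau+E(t). \tag{9}$$

Suppose that $E(t)$ converges, every $U_k(t)\to\infty$, and $q(t)\to\bar q$ with all $\bar q_k\ne0$. Then all $\bar q_k>0$.

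*Proof:* We use induction on $|T|$, the empty case being trivial. Subtract $L^{-1}(E(t)-E(\infty))$ from $U(t)$. This multiplies the components of $q(t)$ by factors tending to one. We may thus assume that $L\dot U=q(t)\circ x$, where $x=e^{-U}$.

For $\Phi=\bar q^Tx$ and large $t$,

$$\dot\Phi=-(\bar q\circ x)^TL^{-1}(q(t)\circ x)\le-c\|x\|^2.$$

Hence $\Phi$ decreases to zero and $\dot\Phi\le-c\Phi^2$. It follows that $\int_t^\infty\|x\|^2\le C\Phi(t)\le C/t$, and so $\int_t^{2t}\|x\|\le C$. Therefore $U$ varies by at most $C$ on $[t,2t]$, and $v=tx$ is bounded.

Put $s=\log t$, $V=U-s\mathbf 1=-\log v$, $a=L\mathbf 1\ge0$, and $r=\bar q\circ v-a$. Then

$$L\frac{dV}{ds}=q\circ v-a=r+o(1). \tag{10}$$

The function $F=\bar q^Tv+a^TV$ is bounded below, and $dF/ds\le-c\|r\|^2+o(1)$. Thus $\liminf\|r\|=0$. In particular, $\bar q_k>0$ on $T_+=\{k:a_k>0\}$. This set is nonempty because $\mathbf 1^TL\mathbf 1>0$. Moreover, $F$ as a function of $r$ extends continuously to $r=0$, since only logarithms indexed by $T_+$ occur in it.

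We claim that $r\to0$. Otherwise $\limsup\|r\|>2\varepsilon$ for some $\varepsilon>0$. Since $dr/ds$ is bounded, every sufficiently late passage of $\|r\|$ from $\varepsilon$ to $2\varepsilon$ lowers $F$ by at least some fixed $\delta>0$. Choose $\varepsilon'\in(0,\varepsilon)$ so that $F$ varies by less than $\delta$ on $\|r\|\le\varepsilon'$. There are arbitrarily late intervals on which $\|r\|\ge\varepsilon'$, with equality at both ends, and on which $\|r\|$ reaches $2\varepsilon$. On a late such interval $F$ decreases throughout and loses at least $\delta$. This contradiction proves the claim.

Consequently $V_{T_+}$ converges, while $V_k\to\infty$ for $k\in T'=T\setminus T_+$. Integrating the rows $T'$ of (10) gives an equation of the form (9) for $V_{T'}$, with matrix $L_{T'T'}$ and time $s$. The induction hypothesis gives $\bar q_{T'}>0$. Q.E.D.

*Proof of Theorem 3a):* Choose $J_1>J(x^*)$ below the cost of every spurious rest point. If a run reaches cost at most $J_1$, then (5) keeps its cost below $J_1+C\alpha^2$. For small $\alpha$ it then converges to $x^*$ by Lemma 2b). If the assertion fails, there are therefore runs from $y(0)$, with stepsizes tending to zero, whose costs always exceed $J_1$.

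Place step $n$ at time $\alpha n$. Interpolate linearly the state, $\alpha/m$ times the number of updates of each processor, and the cumulative amounts added by projection. These functions are uniformly Lipschitz. A subsequence converges uniformly on bounded intervals to functions $x$, $\Lambda_i$, and $\zeta$, with $1/(mB)\le\dot\Lambda_i\le1/m$ almost everywhere.

The estimates differ from the state by $O(\alpha)$, and a cycle lasts $O(\alpha)$. Writing $i(G)$ for the owner of $G$, we obtain

$$x(t)=y(0)-\sum_Gn_G\sigma_G\int_0^td_Gp_G\,d\Lambda_{i(G)}+\zeta(t). \tag{11}$$

Here $x(t)\in\Omega$ and $J(x(t))\ge J_1$. Each $\zeta_k$ is nondecreasing, is locally constant where $x_k>0$, and vanishes if $k$ is hidden.

Almost everywhere on $\{t:x_k(t)=0\}$ we have $\dot x_k=0$. Hence, almost everywhere,

$$\dot x=-\sum_{G:z_G>0}\dot\Lambda_{i(G)}n_G\sigma_Gd_Gp_G.$$

By (C1), $dJ/dt\le-c\sum_G(1_G^Tf)^2\le-c\|f\|^2$. So $\int\|f\|^2<\infty$, and $f\to0$ by uniform continuity. Since rest points are finite in number, $x(t)$ converges to one of them, say $\bar x$. It is spurious because $J(\bar x)\ge J_1$. We use the notation (3) at $\bar x$.

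For $k\in Z$, the nonsingleton groups contribute $o(1)$ to $\dot x_k$ in (11). If $g_k(\bar x)<0$, then eventually $\dot x_k\ge c$, which is impossible. By (A2), $g_k(\bar x)>0$. Then eventually $\dot x_k\le-c$ whenever $x_k>0$, so $x_k$ is eventually zero. An index $j$ with $g_j(\bar x)<0$ must therefore lie in $T$.

Hidden variables remain positive, because $\dot x_k\ge-Cx_k$. By Lemma 2c), replacing $z_G(x)$ by $z_G(\bar x)$ gives, on the block of processor $i$ and for large $t$,

$$\frac d{dt}\log x_R=-\dot\Lambda_iMf+O(\|f\|^2).$$

Take the processor that owns $j$, multiply by $M^{-1}$, and integrate its rows in $T$. The error is integrable and $\log x_S$ converges. With $\Lambda_i$ as the time variable, we obtain (9) for $U_k=-\log x_k$ and $q_k=g_k(x)$. Lemma 1 and (C2) give the row-sum hypothesis. Lemma 7 now yields $g_j(\bar x)>0$, a contradiction. Q.E.D.

*Proof of Theorem 4a):* By Lemma 2b), it suffices to exclude each of the finitely many spurious limits $\bar x$ for all $\alpha$ below a bound independent of the run. Suppose a run from a positive point converges to $\bar x$.

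By Lemma 2b) and (A2), $g_k(\bar x)>0$ on $Z$. The variables in $Z$ are therefore eventually zero, and $g_j(\bar x)<0$ for some $j\in T$. Hidden variables remain positive by Lemma 2a). The estimates below hold for large $t$. How large may depend on the run, but the constants do not.

Let $h=(m+2)B$, $\varepsilon(t)=\|y(t)-\bar x\|$, and $\bar\varepsilon(t)=\max_{|n-t|\le2h}\varepsilon(n)$. Then

$$\|\Delta(t)\|\le C\alpha\max_{t-2B\le n\le t}\varepsilon(n),\qquad \varepsilon(t)\le\frac C\alpha\sum_{|n-t|\le h}\|\Delta(n)\|. \tag{12}$$

The first bound holds because $d_G(\bar x)=0$ for groups meeting $S$. For the second, each such group is updated without projection at some $n\in[t,t+mB)$. Thus $|1_G^Tf(x^i(n))|\le C\|\Delta(n)\|/\alpha$. Replace $x^i(n)$ by $y(t)$ using Lipschitz continuity, and apply (C1) and Lemma 2c).

Let $\rho(t)=\alpha^{-1}\sum_{n\ge t}\|\Delta(n)\|^2$, which is positive and tends to zero. Combining (5), (12), and $J(y(t))-J(\bar x)\le C\varepsilon(t)$ with the Cauchy–Schwarz inequality gives

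$$\rho(t+h+1)^2\le\rho(t)^2\le\frac C\alpha\big(\rho(t-h)-\rho(t+h+1)\big).$$

Hence $1/\rho$ eventually grows by at least $c\alpha$ every $2h+1$ steps, and $\rho(t)\le C/(\alpha t)$. By (12) and Cauchy–Schwarz again,

$$\sum_{n\ge t}\bar\varepsilon(n)^2\le\frac C{\alpha^2t},\qquad\alpha\sum_{n=t}^{2t}\bar\varepsilon(n)\le C. \tag{13}$$

By (2) and (12), a cycle of a processor beginning at time $n$ changes its block of $\log y_R$ by the corresponding block of

$$-\alpha Mf(y(n))+O\big(\alpha^2\bar\varepsilon(n)+\alpha\bar\varepsilon(n)^2\big).$$

Multiply by $M^{-1}$ and sum over the cycles beginning in $[2^\nu,2^{\nu+1})$. The end effects and the change in $\log y_S$ tend to zero. For $V(\nu)=-\log(\alpha2^\nu y_T(2^\nu))$, (13) gives

$$L\big(V(\nu+1)-V(\nu)\big)=\phi(\nu)-a(\nu),\qquad a(\nu)=(\log2)L\mathbf 1+O(\alpha)+o(1). \tag{14}$$

Here $\phi_k(\nu)=\alpha\sum f_k(y(n))$, summed over these starting times for the owner of $k$. By (C2), (C3), and Lemma 1, $L\mathbf 1>0$. So for $\alpha$ below a fixed bound, $a(\nu)$ is bounded and eventually at least $c\mathbf 1$.

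By (2) and (13), $\log y_k$ varies by at most $C$ on each dyadic interval. Therefore $e^{-V_k}\le C$ and $|\phi_k|\le Ce^{-V_k}$. Thus $V_k\ge-C$, $|V_k\phi_k|\le C$, and the increments of $V$ are bounded. By (14), the increment of $\frac12V^TLV$ is at most

$$V^T(\phi-a)+C\le C-c\|V\|.$$

Hence $V$ is bounded. But $\phi_j(\nu)\le0$ for large $\nu$, so (14) forces $(LV)_j\to-\infty$. This is a contradiction. Q.E.D.

*Proof of Lemma 5:* We first work near $\bar x$ on the invariant face $x_Z=0$, where $x\mapsto f(x)$ is a local diffeomorphism. By (2), policy $r$ changes $\log x$ by $-\alpha M_rf+O(\alpha\|f\|^2)$. It changes $f$ by $-\alpha KM_rf+O(\alpha\|f\|^2)$. Denoting the result of a cycle by a prime, we have

$$\log x'=\log x-\alpha M^\alpha f+O(\alpha\|f\|^2),\qquad f'=f-\alpha KM^\alpha f+O(\alpha\|f\|^2). \tag{15}$$

Let $\omega=(M^\alpha f)_S$, with norm $|\omega|=(\omega^TK_{SS}\omega)^{1/2}$. Then $\omega'=(I-\alpha M^\alpha_{SS}K_{SS})\omega+O(\alpha\|f\|^2)$. Positive definiteness and block elimination give

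$$|\omega'|\le(1-c\alpha)|\omega|+C\alpha\|f\|^2,\qquad(M^\alpha f)_T=(L^\alpha)^{-1}f_T+O(|\omega|). \tag{16}$$

Set $\beta=\alpha$ in case a) and $\beta=0$ in case b). Write $\gamma=\gamma(\beta)$, $Q=(L^\beta)^{-1}$, and $\phi=L^\beta\gamma\ge0$. For positive $v\in\mathbb R^T$, define

$$\Psi(v)=\sum_k\big(v_k-\phi_k-\phi_k\log(v_k/\phi_k)\big),$$

omitting the logarithm when $\phi_k=0$. This function is nonnegative, and it tends to zero exactly when $v\to\phi$. Its gradient with respect to $\log v$ is $v-\phi$.

Since $q\circ v=v-2v_je_j$, (8) gives

$$D(v):=(v-\phi)^T\big(\mathbf 1-Q(q\circ v)\big)=-v^T(\gamma-\mathbf 1)-(v-\phi)^TQ(v-\phi)+2v_j(v-\phi)^TQe_j.$$

Because $\gamma_j>1$, the first term dominates the last when $v$ is near $\phi$. We can thus fix $\delta>0$ such that $D$ is bounded above by a negative constant on $\delta/2\le\Psi\le\delta$.

For small $\eta>0$ and large $t$, let $\mathcal D_t$ be the set of points of the face near $\bar x$ with

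$$x_T>0,\qquad|\omega|<\eta\|x_T\|,\qquad\Psi(tx_T)<\delta.$$

This set is nonempty and relatively open. On it, $\|x-\bar x\|+\|f\|\le C\|x_T\|=O(1/t)$. We claim that a cycle maps $\mathcal D_t$ into $\mathcal D_{t+\alpha}$.

By (15), $\|x_T'\|\ge(1-C\alpha/t)\|x_T\|$. Together with (16), this preserves the inequality for $\omega$ once $\eta t$ is large. For $v=tx_T$ and $v'=(t+\alpha)x_T'$, (15) and (16) give

$$\log v'-\log v=\frac\alpha t\Big(\mathbf 1-Q(q\circ v)+O(\eta+|\alpha-\beta|+1/t)\Big).$$

Consequently

$$\Psi(v')-\Psi(v)=\frac\alpha t\Big(D(v)+O(\eta+|\alpha-\beta|+1/t)\Big).$$

Choose $\eta$ small, then $t$ large, and in case b) take $\alpha$ small. The difference is negative if $\Psi(v)\ge\delta/2$, and less than $\delta/2$ otherwise. The claim follows, and every run from $\mathcal D_t$ converges to $\bar x$.

In case a), take a point of $\mathcal D_t$. For all sufficiently close positive points, the first cycle sets $x_Z$ to zero and, by continuity, ends in $\mathcal D_{t+\alpha}$. These points form the required open set.

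In case b), $\eta$ and $t$ do not depend on $\alpha$. For all small $\alpha$, $\mathcal D_t$ contains the fixed open set defined with $(Mf)_S$ and $\eta/2$ in place of $\omega$ and $\eta$. Q.E.D.

*Proof of Theorem 3b):* Use one group per policy.

If (C1) fails, choose $b\ne0$ with $b(G)=0$ for all $G$. Take $J=\frac12\|x-2\cdot\mathbf 1\|^2$ and $J_0=1$. All points of $\Omega$ are positive, so by Lemma 2a) and (2), $b^T\log y(t)$ is constant for small $\alpha$. No starting point with $b^T\log y(0)\ne b^T\log x^*$ leads to $x^*$.

Now assume (C1), and let $b$ and $T$ violate (C2). Take $Z=\emptyset$, $\bar x_S=2\cdot\mathbf 1$, and $H=I$. Choose the scaling factors so that $w_G=1$ if $b(G)=0$, and $w_G=\epsilon$ otherwise. At $\epsilon=0$ the kernel of $M$ is spanned by $b$. Therefore

$$\epsilon M^{-1}\to\frac{bb^T}{\sum_Gb(G)^2}\qquad(\epsilon\to0).$$

Fix $\epsilon$ so small that $L\mathbf 1$ has a negative component. Then $\gamma(0)\ne\mathbf 1$ by (8). Choose $j$ with $\gamma_j(0)>1$ and apply Lemma 5b). Q.E.D.

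*Proof of Theorem 4b):* Let $T$, $Z$, and $j$ violate (C3). In (6), take $\bar x_S=2\cdot\mathbf 1$ and any symmetric $H\succeq I$ with positive entries. Use one group per policy, each group occurring once. For groups meeting $S$, put $\kappa_{GG'}=1_G^TK1_{G'}>0$, and choose the scaling factors so that $w_G=1/\kappa_{GG}$.

By Lemma 1, $L\mathbf 1\ge0$ and $(L\mathbf 1)_j=0$. Applying (4) to $T\setminus\{k\}$ gives $L_{jk}\le0$ for $k\ne j$. Also $T\ne\{j\}$, since $L_{jj}>0$. Define

$$\psi_G=w_G1_G^TM^{-1}e_j,\qquad\theta_G=w_G1_G^TM^{-1}1_T.$$

On $R$ we have $\sum\psi_G1_G=e_j$ and $\sum\theta_G1_G=1_T$, so $\psi$ and $\theta$ are linearly independent. Inverting (7) gives

$$(L^\alpha\mathbf 1)_j=\alpha\Gamma+O(\alpha^2),\qquad\Gamma=\sum_{G\text{ after }G'}\psi_G\theta_{G'}\kappa_{GG'}. \tag{17}$$

We show that $\Gamma<0$ for some order of the groups. The sum of $\psi_G\theta_{G'}\kappa_{GG'}$ over all pairs is $e_j^TK1_T=0$. Its diagonal part is

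$$\sum_G\frac{\psi_G\theta_G}{w_G}=e_j^TM^{-1}1_T=0.$$

Reversing the order therefore changes $\Gamma$ to $-\Gamma$. By independence, there are groups $G,G'$ with $\psi_G\theta_{G'}\ne\psi_{G'}\theta_G$. If they are adjacent, exchanging them changes $\Gamma$. Thus some order has $\Gamma\ne0$, and that order or its reverse has $\Gamma<0$.

Fix such an order and let $u=\gamma(\alpha)-\mathbf 1\ge0$. By (8) and $L\mathbf 1\ge0$,

$$c\|u\|^2\le u^TL^\alpha u=-u^TL^\alpha\mathbf 1\le C\alpha\|u\|,$$

so $u=O(\alpha)$. If $u_j=0$, then for small $\alpha$

$$(L^\alpha\gamma)_j=\alpha\Gamma+\sum_{k\ne j}L_{jk}u_k+O(\alpha^2)<0,$$

contrary to (8). Hence $\gamma_j(\alpha)>1$ for all sufficiently small $\alpha>0$, and Lemma 5a) applies. Q.E.D.
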